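# Limits of Horocycle Features for Learning with Hyperbolic Space

Claude

*Autonomous unpublished manuscript*

## Abstract

Random Laplacian features (HyLa) carry a hyperbolic embedding into Euclidean space through one layer of horocycle neurons. We ask how much of the hyperbolic metric survives this step, and whether other activations would keep more of it. We allow any width and a different activation in every neuron. On the whole space, nothing improves on HyLa: any distance guarantee met by a horocycle layer is met by a HyLa layer, and the only continuous invariant kernels that arise are HyLa kernels plus constants. The optimum itself is poor. On a ball of radius $R$ in dimension $n\ge3$, the least distortion is $\Theta(1+R\sqrt n)$. For a binary tree of depth $h$ in fixed dimension, the distortion of the hyperbolic embedding times that of the resulting features is $\Omega(h)$, and this trade-off is sharp. Choosing the embedding and the layer jointly therefore gives distortion $\Theta(\sqrt h)$, while neurons built on geodesic hyperplanes reach the Hilbert space optimum $\Theta(\sqrt{\log h})$.

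## 1 Introduction

Hierarchical data are embedded in hyperbolic space $\mathbb H_n$ because it has room for them. Every finite tree fits in the hyperbolic plane with distortion arbitrarily close to one (Sarkar, 2011). Most learning machinery, however, is Euclidean. Yu & De Sa (2023) connect the two with a single map. They learn a hyperbolic embedding, apply the random features

$$\operatorname{HyLa}_{\lambda,b,\omega}(x)=e^{\rho B_\omega(x)}\cos\big(\lambda B_\omega(x)+b\big),\qquad \rho=\tfrac{n-1}{2},$$

and pass the result to a Euclidean network.

Here $B_\omega(x)$, written $\langle\omega,x\rangle_H$ in their paper, is the signed distance from the origin to the horocycle through $x$ centered at the boundary point $\omega$. It plays the role of a linear functional. Yu & De Sa accordingly view HyLa as a neuron with a cosine activation, and suggest studying other activations. In Euclidean space a layer of neurons need not lose anything: cosines give every continuous shift-invariant kernel, and linear activations give an isometry. *How much hyperbolic geometry can pass through a layer of horocycle neurons, and can another activation pass more than HyLa does?*

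In this paper, we answer this question for layers of any width, random or trained. The obstruction is that on a large sphere, $B_\omega$ takes its typical values in a short interval. An activation can separate typical points only by being steep on that interval, and a short radial step crosses the same interval. Our contributions are these:

- In Section 4 we show that HyLa matches every horocycle layer on $\mathbb H_n$. This classifies the attainable invariant kernels and gives the exact optimal separation at every distance. We also determine the least distortion on balls up to an absolute constant.
- In Section 5 we let the hyperbolic embedding of a tree be chosen together with the layer. We prove a sharp trade-off between the quality of the embedding and that of the features, and show that hyperplane neurons avoid it.

Proofs are in the appendices.

## 2 Related Work

**Horocycle neurons.** Wang (2020) built neuron models from horocycles, and Sonoda et al. (2022) proved universal approximation on compact sets for such networks. The same coordinates are used for principal components (Chami et al., 2021), classifiers (Fan et al., 2023) and attention (Yao et al., 2026). Ganea et al. (2018) use signed distances to geodesic hyperplanes instead. Universal approximation permits an output layer of unrestricted norm. Our lower bounds say how large that norm must be to recover distances.

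**Invariant kernels.** Azangulov et al. (2024) develop random features on noncompact symmetric spaces. Real frequencies $\lambda$ describe all square-integrable invariant kernels, and it is classical that they miss others, such as those of the complementary series. That fact concerns one activation with uniformly sampled directions. Our classification covers all activations and all sampling laws.

**Metric embeddings.** The binary tree of depth $h$ has Hilbert distortion $\Theta(\sqrt{\log h})$ (Bourgain, 1986; see also Matoušek, 1999). To our knowledge, this was the best lower bound available for horocycle layers of unrestricted width. The stronger bounds of Kratsios et al. (2023) for Euclidean networks need bounded output dimension. Bartal et al. (2006) study the limits of another restricted class of coordinates, Fréchet embeddings.

We borrow two general ideas. One is averaging an embedding into an invariant one (Aharoni et al., 1985). The isometry group here is not amenable, and full invariance will come from the form of the neurons. The other is bounding distortion by a Poincaré inequality (Linial et al., 1995).

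## 3 Background

**Horocycles.** We use the Poincaré ball of dimension $n\ge2$, with origin $O$ and distance $d$. We write $|x|=d(O,x)$, and $\sigma$ for the uniform probability measure on the boundary. The function

$$B_\omega(x)=\log\frac{1-\|x\|^2}{\|x-\omega\|^2}$$

has unit gradient. For an isometry $\gamma$, we have (Helgason, 1984)

$$B_{\gamma\omega}(\gamma x)=B_\omega(x)+B_{\gamma\omega}(\gamma O),\qquad d(\gamma_*\sigma)(\omega)=e^{2\rho B_\omega(\gamma O)}d\sigma(\omega). \tag{1}$$

If a unit-speed geodesic $x(s)$ starts at angle $\arccos c$ to the direction of $\omega$, then

$$e^{-B_\omega(x(s))}=e^{-B_\omega(x(0))}(\cosh s-c\sinh s). \tag{2}$$

For a uniform direction, $c$ has variance $1/n$ and density $a_n(1-c^2)^{(n-3)/2}$, with $a_n$ a normalizing constant. Hence, for $x$ uniform on the sphere $|x|=R$, the variable $t=B_\omega(x)$ has density

$$p_R(t)=a_n\,e^{-\rho t}\,\frac{(2\cosh R-2\cosh t)^{(n-3)/2}}{\sinh^{n-2}R},\qquad |t|<R. \tag{3}$$

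**Spherical functions.** For $|y|=r$, put $\varphi_\lambda(r)=\int e^{\rho B_\omega(y)}\cos(\lambda B_\omega(y))\,d\sigma(\omega)$. For $r>0$ we have $|\varphi_\lambda(r)|\le\varphi_0(r)<1$, and $\varphi_\lambda(r)\to0$ as $\lambda\to\infty$. Also $\varphi_0(r)\le C_n(1+r)e^{-\rho r}$. Integrating the radial eigenvalue equation twice gives

$$1-\varphi_\lambda(r)=(\rho^2+\lambda^2)\int_0^r\!\!\int_0^s\Big(\frac{\sinh u}{\sinh s}\Big)^{n-1}\varphi_\lambda(u)\,du\,ds. \tag{4}$$

**Theorem 3.1** (Yu & De Sa, 2023). *For $\omega\sim\sigma$ and an independent uniform $b\in[0,2\pi]$,*
$$\mathbb E[\operatorname{HyLa}_{\lambda,b,\omega}(x)\operatorname{HyLa}_{\lambda,b,\omega}(y)]=\tfrac12\varphi_\lambda(d(x,y)).$$

**Gromov products.** Put $(x|y)=\frac12(|x|+|y|-d(x,y))$. Hyperbolic space satisfies

$$(x|z)\ge\min\{(x|y),(y|z)\}-\delta \tag{5}$$

at every base point with $\delta=\log2$ (Nica & Špakula, 2016). We use $\delta=1$. By continuity, (5) also holds when one point is on the boundary, with $(x|\omega)=\frac12(|x|+B_\omega(x))$.

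**Theorem 3.2** (Morse lemma; Gouëzel & Shchur, 2019). *Let $c$ map a compact interval into $\mathbb H_n$, with $A^{-1}|s-t|-C\le d(c(s),c(t))\le A|s-t|+C$ for some $A\ge1$ and $C\ge0$. Then its image is within Hausdorff distance $92A^2(C+\delta)$ of the geodesic segment joining its endpoints.*

## 4 Horocycle Layers: Euclidean Features with Arbitrary Activations

A **horocycle layer** $\Phi$ is a family of neurons

$$f_\theta(x)=g_\theta\big(B_{\omega_\theta}(x)\big)$$

indexed by a sigma-finite measure space $(\Theta,\nu)$. We assume only that $\omega_\theta$ is measurable and that the real activations $g_\theta(t)$ are jointly measurable. Feature distances are

$$\|\Phi(x)-\Phi(y)\|^2=\int|f_\theta(x)-f_\theta(y)|^2\,d\nu(\theta).$$

When the features are square-integrable, the kernel of the layer is $\int f_\theta(x)f_\theta(y)\,d\nu$. Counting measure gives ordinary finite layers, and a probability measure gives the infinite-width limit of random features. By (1), the class is closed under isometries. We call $\Phi$ **$L$-Lipschitz** if its activations are locally Lipschitz and $\|\Phi(x)-\Phi(y)\|\le L\,d(x,y)$.

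For a finite measure $\mu$ on $[0,\infty)$, the **HyLa layer** $H_\mu$ has neurons $\sqrt2\operatorname{HyLa}_{\lambda,b,\omega}$, with $\lambda$ weighted by $\mu$ and $b,\omega$ uniform. By Theorem 3.1,

$$\|H_\mu(x)-H_\mu(y)\|^2=2\int\big(1-\varphi_\lambda(d(x,y))\big)\,d\mu(\lambda).$$

We write $H_0$ when $\mu$ is the unit mass at zero. Up to isometry, this is the classical embedding by the square root of the Poisson kernel.

Our first theorem says that these layers already achieve every guarantee that a horocycle layer can offer on arbitrarily large balls.

**Theorem 4.1.** *Let $\alpha,\beta:[0,\infty)\to[0,\infty)$, with $\beta$ locally bounded and $\beta(r)\to\beta(0)=0$ as $r\to0$. Suppose that for every integer $j\ge1$, some horocycle layer $\Phi_j$ satisfies*

$$\alpha(d(x,y))-\tfrac1j\le\|\Phi_j(x)-\Phi_j(y)\|\le\beta(d(x,y))+\tfrac1j\qquad\text{for }|x|,|y|\le j.$$

*Then some HyLa layer satisfies $\alpha(d(x,y))\le\|H_\mu(x)-H_\mu(y)\|\le\beta(d(x,y))$ for all $x,y\in\mathbb H_n$.*

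No symmetry is required of $\Phi_j$. Taking $\alpha=\beta$ classifies the attainable kernels.

**Corollary 4.2.** *A continuous kernel $k(d(x,y))$ is a locally uniform limit of kernels of horocycle layers if and only if $k=c+\int\varphi_\lambda\,d\mu(\lambda)$, for some $c\ge0$ and some finite measure $\mu$ on $[0,\infty)$.*

Replacing the cosine by another bounded $2\pi$-periodic function does give an invariant kernel, as its Fourier series shows. By the corollary, neither this nor any other change gives anything new beyond an added constant. For example, $e^{-a\,d(x,y)}$ is positive definite for all $a>0$ (Faraut & Harzallah, 1974). For $a<\rho$ it decays more slowly than $\varphi_0$, so it is not a limit of kernels of horocycle layers.

We can also say exactly how far apart a layer can keep points.

**Corollary 4.3.** *For every $L$-Lipschitz horocycle layer on $\mathbb H_n$ and every $r>0$,*

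$$\inf_{d(x,y)=r}\|\Phi(x)-\Phi(y)\|^2\le\frac{8nL^2}{(n-1)^2}\big(1-\varphi_0(r)\big).$$

*The layer $(L\sqrt n/\rho)H_0$ is $L$-Lipschitz and attains equality for all $r$ at once.*

In dimension 16, used by Yu & De Sa for most of their node classification tasks, there are thus arbitrarily distant points whose features are within $0.76L$. The same collapse occurs for typical points, and on bounded sets. Recall that the *distortion* of a map is the ratio of the largest to the smallest factor by which it scales distances.

**Theorem 4.4.** *Let $n\ge3$, and let the horocycle layer $\Phi$ be $L$-Lipschitz on the ball $|x|\le R$. For $x$ uniform on the sphere $|x|=R$,*

$$\mathbb E\|\Phi(x)-\mathbb E\Phi(x)\|^2\le 84L^2/n.$$

*Consequently $\Phi$ has distortion at least $R\sqrt n/10$ on the ball. The layer $H_0$ has distortion at most $1+R\sqrt n$ there.*

**Connection to hyperplane neurons.** A **hyperplane layer** is defined in the same way, with $B_\omega$ replaced by the signed distance to a totally geodesic hyperplane. Take $n$ orthogonal hyperplanes through $O$ and the activation $\sinh$. This gives the map $x\mapsto\sinh|x|\cdot x/\|x\|$, whose differential has singular values $1$ and $\cosh|x|$. On the ball of radius one, its distortion is at most $\cosh1$ in every dimension. Horocycle layers need order $\sqrt n$.

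## 5 Horocycle Layers for Tree Embeddings

In end-to-end learning the embedding is trained as well. The data need not fill a sphere, and might be placed where the layer behaves well. We determine how much this helps.

**Setup.** Let $T_h$ be the complete binary tree of depth $h\ge2$, with path metric $d_T$. For an injective map $Z:T_h\to\mathbb H_n$, let $\tau$ be the largest embedded edge length. Let $\Phi$ be an $L$-Lipschitz layer on $\mathbb H_n$, with $L>0$. Define $K$ and $D$ as the least numbers such that, for all vertices $u,v$,

$$d(Zu,Zv)\ge\frac{\tau}{K}\,d_T(u,v),\qquad\|\Phi(Zu)-\Phi(Zv)\|\ge\frac{L\tau}{D}\,d_T(u,v).$$

Thus $K$ is the distortion of the embedding. We call $D$ the **feature distortion**, and note that $D\ge K$. If a downstream network restores all distances to at least their values in the tree, the product of the three Lipschitz constants is at least $D$.

Some control of $\Phi$ away from the data is necessary. A generic $B_\omega$ separates any finite set, so unrestricted activations can act as lookup tables.

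**Theorem 5.1.** *There is an absolute constant $c>0$ such that every embedding and every Lipschitz horocycle layer satisfy*

$$K\,D\ \ge\ c\,h\,\max\Big\{\frac{\tau}{1+\tau},\frac1n\Big\}.$$

Once the longest edge has length at least one, the bound does not depend on the dimension. In fixed dimension it is attained along the whole trade-off curve.

**Theorem 5.2.** *For every $n\ge2$ and every integer $1\le m\le\sqrt h$, there are an embedding and a finite horocycle layer of ReLU neurons with $K\le10m$ and $D\le63h/m$.*

So the best features come from an embedding that is itself badly distorted. Hyperplane neurons face no such trade-off, because they can implement Bourgain's embedding of the tree.

**Proposition 5.3.** *For every $n\ge2$ and $\varepsilon>0$, there are an embedding with $K\le1+\varepsilon$ and a finite hyperplane layer with $D=O(\sqrt{\log h})$.*

**Table 1.** Least feature distortion of $T_h$, for fixed $n$ and $h\to\infty$.

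| Layer | Embedding with $K\le2$ | Any embedding |
|---|---|---|
| HyLa layer $H_\mu$, any $\mu$ | $\Theta(h)$ | $\Theta(h)$ |
| Any horocycle layer | $\Theta(h)$ | $\Theta(\sqrt h)$ |
| Any hyperplane layer | $\Theta(\sqrt{\log h})$ | $\Theta(\sqrt{\log h})$ |

For comparison, one-hot encoding of the vertices has distortion $2h$, and encoding each vertex by the indicator of its ancestors has distortion $\sqrt{2h}$.

## 6 Conclusion

HyLa loses nothing relative to other horocycle layers on $\mathbb H_n$, but every Lipschitz horocycle layer loses the large-scale metric. These results concern distances and conditioning. They do not bound accuracy on a particular task, and our constant in Theorem 5.1 is too small to constrain shallow trees. Two questions remain: (1) the sharp dependence on $n$ in Theorem 5.1 when edges are short; and (2) whether Theorem 4.1 extends to symmetric spaces of higher rank.

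## A Proofs for Section 4

**Lemma A.1** (Smoothing). *Under the hypotheses of Theorem 4.1, fix $0<s<1$ and put $\beta_s=\sup_{r\le s}\beta(r)$. For each $j\ge10$, the activations of $\Phi_j$ can be replaced by activations $\bar g_\theta$ with the following properties. The new layer satisfies $\|\bar\Phi_j(x)-\Phi_j(x)\|\le\beta_s+1/j$ for $|x|<j-1$. The curve $\Gamma_j(t)=(\bar g_\theta(t)-\bar g_\theta(0))_\theta$ in $L^2(\nu)$ satisfies*

$$\|\Gamma_j(t)-\Gamma_j(t')\|^2\le C\,|t-t'|\,e^{2\rho\max(t,0)}\qquad(|t|\le j-4,\ |t-t'|\le1), \tag{6}$$

*with $C$ independent of $j$.*

*Proof.* Since $\beta$ is locally bounded, Tonelli's theorem shows that almost every $f_\theta$ is square-integrable on the ball of radius $j$. Let $\chi(|z|)$ be a smooth probability density supported in $|z|\le s$, and put

$$\bar f_\theta(x)=\int f_\theta(z)\chi(d(x,z))\,dz\qquad(|x|<j-1).$$

By (1), the law of $B_\omega(z)-B_\omega(x)$ under this density depends on neither $x$ nor $\omega$. Hence $\bar f_\theta=\bar g_\theta\circ B_{\omega_\theta}$, with $\bar g_\theta$ smooth on $(1-j,j-1)$. Minkowski's inequality gives the first claim.

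Applied to $\nabla\bar f_\theta(x)=\int(f_\theta(z)-f_\theta(x))\nabla_x\chi(d(x,z))\,dz$, the same inequality gives

$$\int\bar g_\theta'(B_{\omega_\theta}(x))^2\,d\nu\le A:=(\beta_s+1)^2\|\nabla\chi\|_1^2.$$

Put $E(u)=\int\bar g_\theta'(u)^2d\nu$. Averaging over the sphere of radius $R=|t|+2$ gives $\int E(u)p_R(u)\,du\le A$.

For $|u-t|\le1$, both $\cosh R-\cosh u$ and $\sinh R$ are comparable to $e^R$. So (3) gives $p_R(u)\ge c_ne^{-\rho(t+|t|)}$, and $\int_{t-1}^{t+1}E\le Ce^{2\rho\max(t,0)}$. Cauchy–Schwarz now gives (6). ∎

**Proof of Theorem 4.1.** Fix $s$ and apply Lemma A.1.

*Step 1: a spectral measure.* Put $G_j(t)=e^{-\rho t}\Gamma_j(t)$. Summing (6) over unit intervals shows that, for each fixed $r$ and all large $j$, the curves $G_j$ are bounded and Hölder continuous on $[-r,j-4]$, uniformly in $j$.

Let $\tilde G_j$ equal $G_j$ on $[0,j/2]$ and zero elsewhere. The functions

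$$q_j(b)=\frac2j\int_{\mathbb R}\langle\tilde G_j(t),\tilde G_j(t+b)\rangle\,dt$$

are even, positive definite, uniformly bounded and equicontinuous. Pass to a subsequence converging locally uniformly to $q$. By Bochner's theorem, $q(b)=\int\cos(\lambda b)\,d\mu_s(\lambda)$ for a finite measure $\mu_s$ on $[0,\infty)$.

*Step 2: averaging over spheres.* Fix $r>0$. For $R\ge r$, choose $x_R$ on a fixed ray from $O$, and choose $y_R$, so that $|x_R|=|y_R|=R$ and $d(x_R,y_R)=r$. For $R\le j/2$, the average of $\|\bar\Phi_j(Ux_R)-\bar\Phi_j(Uy_R)\|^2$ over rotations $U$ is

$$\psi_j(R)=\int\|\Gamma_j(B_\omega(x_R))-\Gamma_j(B_\omega(y_R))\|^2\,d\sigma(\omega).$$

Therefore

$$\alpha(r)-2\beta_s-3/j\le\sqrt{\psi_j(R)}\le\beta(r)+2\beta_s+3/j. \tag{7}$$

By (6), the directions with $B_\omega(x_R)<0$ contribute at most $C_r\int|B_\omega(x_R)-B_\omega(y_R)|\,d\sigma$ to $\psi_j(R)$. This integrand is at most $r$ and equals $2\big|\log(\|y_R-\omega\|/\|x_R-\omega\|)\big|$. Both points tend to the same boundary point. So the contribution tends to zero as $R\to\infty$, uniformly in $j$.

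For the other directions we change the base point. Fix $y$ with $|y|=r$. Let $z_R$ tend to a boundary point $\xi$, with $|z_R|=d(z_R,y)=R$. Some isometry takes $(O,x_R,y_R)$ to $(z_R,O,y)$. By (1), the remaining contribution is

$$\int\mathbf 1_{t\ge0}\,\|G_j(t)-e^{\rho b}G_j(t+b)\|^2\,d\sigma(\omega),\qquad t=-B_\omega(z_R),\quad b=B_\omega(y).$$

The integrand is uniformly bounded, because $|b|\le r$. For $\omega\ne\xi$,

$$t-R=2\log\frac{\|z_R-\omega\|}{1+\|z_R\|}$$

has a finite limit. By equicontinuity, the average of the integrand over $R\in[r,j/2]$ therefore tends to $(1+e^{2\rho b})q(0)-2e^{\rho b}q(b)$ as $j\to\infty$.

Integrate over $\omega$, using $\int e^{2\rho b}d\sigma=1$ and the definition of $\varphi_\lambda$. The average of $\psi_j$ over $[r,j/2]$ tends to $2\int(1-\varphi_\lambda(r))\,d\mu_s$. By (7), for every $r>0$,

$$\alpha(r)-2\beta_s\le\Big(2\int(1-\varphi_\lambda(r))\,d\mu_s\Big)^{1/2}\le\beta(r)+2\beta_s. \tag{8}$$

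*Step 3: removing the smoothing.* Since $1-\varphi_\lambda(1)\ge1-\varphi_0(1)>0$, the measures $\mu_s$ have bounded mass. Along a sequence $s\to0$, they converge weakly to a measure $\mu$ on $[0,\infty]$.

For $r>0$, the function $\lambda\mapsto\varphi_\lambda(r)$ extends continuously by $\varphi_\infty(r)=0$. Thus (8) holds for $\mu$ with $\beta_s$ replaced by zero. Finally, $2\mu(\{\infty\})\le\beta(r)^2$ for all $r>0$, so $\mu(\{\infty\})=0$. ∎

**Proof of Corollary 4.2.** A HyLa layer together with one constant neuron realizes each stated kernel.

Conversely, a subsequence of the approximating layers satisfies Theorem 4.1 with $\alpha=\beta=\sqrt{2k(0)-2k}$. Hence $k=c+\int\varphi_\lambda\,d\mu$, where $c=\lim_{r\to\infty}k(r)$. The kernel is positive semidefinite. Taking $N$ points whose mutual distances tend to infinity gives $Nk(0)+N(N-1)c\ge0$. Since $N$ is arbitrary, $c\ge0$. ∎

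**Proof of Corollary 4.3.** Apply Theorem 4.1 with $\beta(r)=Lr$ and $\alpha(r)=\inf_{d(x,y)=r}\|\Phi(x)-\Phi(y)\|$. By (4), $2(1-\varphi_\lambda(r))/r^2\to(\rho^2+\lambda^2)/n$ as $r\to0$. Fatou's lemma gives

$$\int(\rho^2+\lambda^2)\,d\mu\le nL^2. \tag{9}$$

Since $\varphi_\lambda\le\varphi_0$, equation (4) also gives $1-\varphi_\lambda\le(\rho^2+\lambda^2)(1-\varphi_0)/\rho^2$. Integrating against $\mu$ proves the inequality.

For equality, note that

$$\frac{\tanh s}{n}\le\int_0^s\Big(\frac{\sinh u}{\sinh s}\Big)^{n-1}du\le\frac sn. \tag{10}$$

The lower bound follows by inserting the factor $\cosh u/\cosh s$, and the upper bound from $\sinh u/\sinh s\le u/s$. By (4), $2(1-\varphi_0(r))\le\rho^2r^2/n$. So $H_0$ is $(\rho/\sqrt n)$-Lipschitz, and the stated multiple attains the bound. ∎

**Proof of Theorem 4.4.** Let $F$ be the distribution function of $p=p_R$, and put $V=\min(F,1-F)/p$. The median is $t_*=-\log\cosh R$. For locally Lipschitz $g$ with $g(t_*)=0$, bound $g(t)^2$ by the integral of $2|gg'|$ between $t_*$ and $t$. Fubini's theorem gives $\int g^2p\le2\int|gg'|Vp$. Cauchy–Schwarz then yields the Hardy inequality

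$$\int(g-g(t_*))^2p\le4\int (g')^2V^2p. \tag{11}$$

We bound $V$ in two ranges.

- For $t\ge0$, formula (3) gives $(\log p)'\le-\rho$, since $n\ge3$. Hence $V\le1/\rho$.
- For $t<0$, we use that $p$ is log-concave. Thus $F/p$ increases and $(1-F)/p$ decreases, so $V\le1/(2p(t_*))=\tanh R/(2a_n)$. By (2), the radial derivative of $B_\omega$ is $\eta=(e^t-\cosh R)/\sinh R$. For $t<0$ we have $|\eta|\ge\tanh(R/2)\ge\frac12\tanh R$. Hence $V\le|\eta|/a_n$.

A density bounded by $a_n$ has variance at least $1/(12a_n^2)$. Applied to the variable $c$ of Section 3, this gives $a_n^2\ge n/12$. So (11) yields, for every neuron,

$$\operatorname{Var}f_\theta\le\frac{48}{n}\,\mathbb E(\partial_Rf_\theta)^2+\frac4{\rho^2}\,\mathbb E\|\nabla f_\theta\|^2.$$

At almost every $x$, almost every neuron is differentiable. At such $x$, Fatou's lemma gives $\int(\partial_vf_\theta)^2d\nu\le L^2$ for each unit vector $v$. For almost every radius up to $R$, the variance of $\Phi$ on the sphere is therefore at most

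$$\Big(\frac{48}n+\frac{16n}{(n-1)^2}\Big)L^2\le\frac{84L^2}{n}.$$

By continuity the bound holds at $R$. It follows that $\mathbb E\|\Phi(x)-\Phi(-x)\|^2\le336L^2/n$, while $d(x,-x)=2R$. This gives the lower bound on distortion.

For the upper bound, $\varphi_0$ is positive and decreasing. So (4) and (10) give $1-\varphi_0(r)\ge a\varphi_0(r)$, where $a=(\rho^2/n)\log\cosh r$. Equivalently, $1/(1-\varphi_0(r))\le1+1/a$. Using $\tanh s\ge s/(1+s)$, we obtain for $r\le2R$

$$\frac{\rho^2r^2/n}{2(1-\varphi_0(r))}\le\frac{\rho^2r^2}{2n}+\frac{r^2}{2\log\cosh r}\le\frac{nr^2}8+1+r\le(1+R\sqrt n)^2.\qquad∎$$

## B Proofs for Section 5

We write $u\wedge v$ for the lowest common ancestor of two vertices, and $\ell(v)$ for depth. Binary words are viewed as vertices of a binary tree. The word $\bar s$ is $s$ with its first bit flipped.

### B.1 The lower bound

**Lemma B.1** (Collapse of a level). *Let $M\ge1$ and $k\ge1$. Suppose that points $x_s$, for $s\in\{0,1\}^k$, satisfy*

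$$\big|(x_s|x_{s'})-M\ell(s\wedge s')\big|\le M$$

*for all $s,s'$, including $s=s'$. Then every $L$-Lipschitz horocycle layer satisfies $\mathbb E\|\Phi(x_s)-\Phi(x_{\bar s})\|^2\le(312ML)^2$ for uniform $s$.*

*Proof.* Let $o_s(\theta)$ be the oscillation of $g_\theta$ on the interval

$$I_s=[B_{\omega_\theta}(x_s)-12M,\ B_{\omega_\theta}(x_s)].$$

Take any geodesic segment with midpoint $x_s$ and half-length $12M+1$. By (2), for every $\omega$, the value of $B_\omega$ at one of its endpoints is at most $B_\omega(x_s)-12M$. Hence $o_s(\theta)$ is at most the total variation of $f_\theta$ on the segment. Minkowski's inequality on dyadic partitions, followed by monotone convergence, gives

$$\|o_s\|_{L^2(\nu)}\le2(12M+1)L\le26ML. \tag{12}$$

Now fix a neuron $f=g\circ B_\omega$. Put $a_s=(x_s|\omega)$, and let the word $w$ maximize $a_s$. Two applications of (5) give

$$\big|a_s-\min\{(x_s|x_w),a_w\}\big|\le1.$$

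Put $j(s)=\ell(s\wedge w)$, $J=\min(k,\lfloor a_w/M\rfloor)$ and $j'=\min(j(s),J)$. Then $|a_s-Mj'|\le2M$. Since $B_\omega(x_s)=2a_s-|x_s|$,

$$|B_\omega(x_s)-(2j'-k)M|\le5M.$$

Thus, with $t_i=(2i-k-5)M$, the interval $I_s$ contains both $t_{j'}$ and $t_{j'-1}$.

Let $\Delta_i=|g(t_i)-g(t_{i-1})|$ for $1\le i\le J$, and $\Delta_i=0$ for all other integers $i$. We have shown that

$$\Delta_{j(s)}\le o_s,\qquad|f(x_s)-g(t_0)|\le o_s+\sum_{l\ge0}\Delta_{j(s)-l}.$$

The variable $j(s)$ equals $i<k$ with probability $2^{-i-1}$, and equals $k$ with probability $2^{-k}$. Hence $\mathbb E\Delta_{j(s)-l}^2\le2^{1-l}\,\mathbb E\Delta_{j(s)}^2$. Since $1+\sum_{l\ge0}2^{(1-l)/2}<6$, Minkowski's inequality gives $\mathbb E|f(x_s)-g(t_0)|^2\le36\,\mathbb Eo_s^2$.

Therefore $\mathbb E|f(x_s)-f(x_{\bar s})|^2\le144\,\mathbb Eo_s^2$. Integrate over $\theta$ and use (12). ∎

An arbitrary embedding may place the leaves at very different distances from the root. The next lemma nevertheless finds such a configuration deep in the tree.

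**Lemma B.2** (Finding a deep level). *Suppose that $Z$ sends the root to $O$. Put $M=276K(1+\tau)$, and assume $h\tau\ge16KM$. Then there are $k\ge1$ and vertices $v_s$, for $s\in\{0,1\}^k$, such that the points $Zv_s$ satisfy the hypothesis of Lemma B.1 and $d_T(v_s,v_{\bar s})\ge h$ for all $s$.*

*Proof.* Put $\Lambda=M/3$. For a simple path $u_0,u_1,\dots$ in the tree, the map $t\mapsto Zu_{\lfloor t\sqrt K/\tau\rfloor}$ satisfies Theorem 3.2 with $A=\sqrt K$ and $C=\tau$. So whenever $w$ lies on the path from $u$ to $v$,

$$d(Zu,Zw)+d(Zw,Zv)\le d(Zu,Zv)+2\Lambda. \tag{13}$$

Applying this to the three paths joining $u$, $v$ and the root gives

$$\big|(Zu|Zv)-|Z(u\wedge v)|\big|\le2\Lambda. \tag{14}$$

*Step 1: a subtree whose leaves have similar radii.* Color each leaf $u$ by $\lfloor4K|Zu|/(h\tau)\rfloor$, an integer in $[4,4K]$. Put $m=\lceil\log_2(4K)\rceil$. There are fewer than $2^m$ colors, and $(2m+1)\tau\le7K\tau\le\Lambda$.

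Work upward through the depths $h-m,h-2m,\dots$. For each vertex at such a depth, select two descendants $m$ levels below that share a color, and give the vertex that color. Start at any vertex of the last depth reached and follow all selections downward. Let $T'$ consist of the resulting leaves and their ancestors.

All leaves of $T'$ have one color. So for some $R\ge h\tau/K$, they satisfy

$$R\le|Zu|\le R+h\tau/(4K). \tag{15}$$

Call a vertex a *fork* if both its children lie in $T'$. From any vertex of $T'$ of depth at most $h-m$, a fork can be reached in at most $2m$ downward steps.

*Step 2: forks at regular radii.* Put $k=\lfloor R/M\rfloor-1\ge1$. For words $s$ of length $j\le k$, we choose forks $v_s$ with

$$\big||Zv_s|-jM\big|\le\Lambda,$$

such that $v_{s0}$ and $v_{s1}$ descend from different children of $v_s$.

Take $v_\emptyset$ within $2m$ levels of the root. For $j\ge1$, start at the appropriate child of the previous fork, whose image has radius less than $jM$. Descend in $T'$ until the radius first reaches $jM$. This happens because leaves have radius at least $R\ge(k+1)M$. The radius is then less than $jM+\tau$, so at least $(M-\tau)/\tau\ge m$ levels remain. A further $2m$ steps or fewer lead to a fork, whose radius is within $(2m+1)\tau\le\Lambda$ of $jM$.

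Since $v_s\wedge v_{s'}=v_{s\wedge s'}$, inequality (14) gives the hypothesis of Lemma B.1.

*Step 3: the last forks are deep.* Let $s$ have length $k$, and let $u$ be a leaf of $T'$ below $v_s$. By (13), (15) and $R<(k+2)M$,

$$d(Zv_s,Zu)\le|Zu|-|Zv_s|+2\Lambda\le h\tau/(4K)+3M.$$

Hence $\ell(v_s)\ge3h/4-3KM/\tau$. Also $\ell(v_\emptyset)\le2m\le KM/\tau$. It follows that $d_T(v_s,v_{\bar s})\ge2(3h/4-4KM/\tau)\ge h$. ∎

**Proof of Theorem 5.1.** After an isometry, $Z$ sends the root to $O$. Let $M$ be as in Lemma B.2. If $h\tau\ge16KM$, the two lemmas give vertices at distance at least $h$ whose features are within $312ML$. So $D\ge h\tau/(312M)$. Otherwise $D\ge K>h\tau/(16M)$. In both cases,

$$KD\ge10^{-5}\,h\,\frac{\tau}{1+\tau}.$$

If $\tau\ge1/(12n)$, this also gives $KD\ge ch/n$.

Suppose that $\tau<1/(12n)$. Choose one leaf below each vertex of depth $\lceil h/2\rceil$. These leaves have pairwise tree distances at least $h$. The open balls of radius $r=h\tau/(2K)$ around their images are disjoint, and lie in a ball of radius $h\tau+r$. Comparing volumes with $u\le\sinh u\le ue^u$ gives

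$$2^{h/2}\le(3K)^ne^{2nh\tau}\le(3K)^ne^{h/6}.$$

Since $\frac12\log2>\frac13$,

$$K\ge\tfrac13e^{h/(6n)}\ge h/(18n). \tag{16}$$

This completes the proof. ∎

### B.2 The constructions

We use an explicit variant of Sarkar's construction in the upper half-space $\{(x,y):x\in\mathbb R^{n-1},\,y>0\}$.

Let $U$ be a finite rooted tree with at most $N$ children per vertex. Give siblings distinct offsets $\eta_v\in\{\frac1{2N},\frac2{2N},\dots,\frac12\}$. For a large scale $S$, put $q=e^{-S}$ and

$$c_{\rm root}=0,\qquad c_v=c_{{\rm parent}(v)}+\eta_vq^{\ell(v)-1}e_1,\qquad\iota(v)=(c_v,q^{\ell(v)}).$$

For a vertex $a$, define

$$b_a(x,y)=\log\frac{y\,q^{\ell(a)}}{\|x-c_a\|^2+y^2}.$$

Up to an additive constant, this is $B_\omega$ for the boundary point $c_a$.

**Lemma B.3.** *As $S\to\infty$,*

$$d(\iota a,\iota v)=S\,d_U(a,v)+O_N(1),\qquad b_a(\iota v)=-S\,d_U(a,v)+O_N(1).$$

*If $r,r'>0$ and $d_U(a,v)>r+r'$, then the horoballs $\{b_a>-rS\}$ and $\{b_v>-r'S\}$ are disjoint for large $S$.*

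*Proof.* The case $a=v$ is immediate. For $a\ne v$ and $q\le1/(4N)$, summing a geometric series gives

$$q^{\ell(a\wedge v)}/(4N)\le\|c_a-c_v\|\le q^{\ell(a\wedge v)}.$$

The two estimates follow from this, the definition of $b_a$, and the formula $\cosh d=(\|x-x'\|^2+y^2+y'^2)/(2yy')$.

The horoballs are Euclidean balls tangent to the boundary, with diameters $q^{\ell(a)-r}$ and $q^{\ell(v)-r'}$. They are disjoint when $\|c_a-c_v\|^2$ exceeds the product of the diameters. That product is $q^{2\ell(a\wedge v)}q^{d_U(a,v)-r-r'}$, so this holds for large $S$. ∎

**Proof of Theorem 5.2.** We first replace $T_h$ by a tree $U$ whose long branches split only every $m$ levels.

The *hubs* of $U$ are the vertices of $T_h$ whose depth is divisible by $m$, together with a new root $*$. Join each old hub to its ancestor $m$ levels above by a separate path of $m$ edges. Join the old root to $*$ in the same way.

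If $u\in T_h$ has depth $jm+i$ with $0\le i<m$, let $a(u)$ be its ancestor at depth $jm$. Let $\pi(u)$ be the vertex of $U$ lying $m-i$ steps above $a(u)$. Attach a new leaf $u^\circ$ to $\pi(u)$.

The map $\pi$ sends adjacent vertices to adjacent vertices. Distances between old hubs are no smaller in $U$ than in $T_h$. Hence, for $u\ne v$,

$$\max\{2,\ d_T(u,v)-4m\}\le d_U(u^\circ,v^\circ)\le3\,d_T(u,v). \tag{17}$$

In particular $d_U(u^\circ,v^\circ)\ge d_T(u,v)/(3m)$. Put $Zu=\iota(u^\circ)$. By Lemma B.3, $\tau\le(3+o(1))S$, and $K\le10m$ for large $S$.

Use one neuron $\max(0,b_a+r_aS)$ for each hub, with $r_a=0.9m$, and one for each new leaf, with $r_a=0.9$. Divide them into three families: hubs of even generation, hubs of odd generation, and new leaves. By Lemma B.3, the neurons of one family are nonzero on disjoint horoballs. So the layer is $\sqrt3$-Lipschitz on $\mathbb H_n$.

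After division by $S$, the value of neuron $a$ at $Zu$ tends to $\max(0,r_a-d_U(a,u^\circ))$. In this limit, the neuron at $u^\circ$ separates $u$ from every other vertex by $0.9$.

If $d_T(u,v)\ge7m$, take also a hub within $m/2+1$ of $u^\circ$. Its neuron is at least $0.4m-1$ at $u$, and vanishes at $v$ by (17). Such pairs are thus separated by at least $\max(0.9,\,0.4m-1)\ge m/6$.

Since $d_T\le2h$ and $m^2\le h$, every limiting feature distance is at least

$$\min\Big\{\frac{0.9}{7m},\frac{m}{12h}\Big\}\,d_T(u,v)=\frac m{12h}\,d_T(u,v).$$

So $D\le(36\sqrt3+o(1))h/m\le63h/m$ for large $S$. ∎

**Proof of Proposition 5.3.** Take $U=T_h$ and $Z=\iota$. For large $S$ we have $K\le1+\varepsilon$ and $\tau\le2S$.

Let $W_v\supset W'_v$ be the open Euclidean half-balls centered at $c_v$ with radii $q^{\ell(v)-1/2}$ and $q^{\ell(v)}$. Their boundaries are geodesic hyperplanes at distance $S/2$, and $Zv\in\partial W_v'$. When $\sqrt q<1/8$, the sets $W$ of the two children of $v$ are disjoint and lie in $W'_v$. Consequently $Zu\in W_v$ exactly when $v$ is $u$ or an ancestor of $u$.

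Let $s_v(x)$ be the distance from $x$ to the complement of $W_v$, and use the neurons

$$f_v=S\Big(\sqrt{1+2s_v/S}-1\Big).$$

The sets $W_v$ containing a given point form a chain. Number them $i=0,1,\dots$ from the innermost. The $i$th has $s_v\ge iS/2$, and so $\|\nabla f_v\|^2\le1/(1+i)$. Thus we may take $L^2=1+\log(h+1)$.

Given $u\ne u'$, we may assume that $u$ lies $l\ge d_T(u,u')/2$ levels below $u\wedge u'$. For $0\le i<l$, let $v$ be the vertex $i$ levels above $u$. Then $f_v(Zu')=0$ and $s_v(Zu)\ge(i+1)S/2$, so

$$f_v(Zu)\ge S(\sqrt{i+2}-1)\ge0.4\,S\sqrt{i+1}.$$

Summing squares gives $\|\Phi(Zu)-\Phi(Zu')\|\ge Sl/4$. Hence $D\le16\sqrt{1+\log(h+1)}$. ∎

**The remaining entries of Table 1.** The lower bound for hyperplane layers is Bourgain's theorem, since $D$ is at least the distortion of $\Phi\circ Z$.

For an $L$-Lipschitz HyLa layer, (9) bounds the mass of $\mu$ by $nL^2/\rho^2$. All feature distances are then at most $2L\sqrt n/\rho$, so $D\ge h\tau\rho/\sqrt n$. For fixed $n$ this is $\Omega(h)$ when $\tau\ge1/(12n)$, and (16) covers the other case.

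Finally, take $Z=\iota$ on $T_h$, with $S$ a sufficiently large absolute constant. Then $K\le2$, $\tau=O(1)$, and distinct vertices are at hyperbolic distance at least one. Their images under $H_0$ are at least $\sqrt{2(1-\varphi_0(1))}$ apart, so $D=O(h)$. ∎
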